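# How Many Downstream Labels Does It Take to Boost Pretext-Based Self-Supervised Learning? A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Huang and He (2022) proposed spending some downstream labels on a data processor that makes the input conditionally uncorrelated with the pretext label. They showed that certain training losses fail when the labels are few compared with the processor's dimension or capacity. We determine what this problem costs for *all* learners. Consider the Gaussian members of their family of distributions, with canonical correlations $s_j$ bounded away from 0 and 1. With $n_0$ labels and $n_1$ pretext samples, the minimax violation of their two criteria is

$$\sum_{i\in S}\min\Big\{1,\ \sum_{j\notin S}\frac1{n_0+n_1(s_i-s_j)^2}\Big\},$$

up to constants and a term exponentially small in $n_0$. Here $S$ indexes the label directions. No eigengap is assumed, and a polynomial-time learner attains the rate. For a scalar label and a $d$-dimensional pretext label, the number of labels needed ranges from $\Theta(d)$ for a flat spectrum to $\Theta(\log d+d^2/n_1)$ for an evenly spread one. In the latter case downstream data provably boost self-supervised learning, which answers a question that Teng et al. left open.

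## 1 INTRODUCTION

In pretext-based self-supervised learning (SSL), a representation is trained to predict a pretext label $z$ from an input $x$. A linear layer on top of it then predicts the downstream label $y$. Lee et al. (2021) showed that this last step needs about $\dim(y)$ labels if $x$ and $z$ are conditionally independent given $y$. Otherwise the representation keeps redundant features, and the cost can rise to $\dim(z)$.

Teng et al. (2022) asked whether some of the labels can be used to learn a processor $f$ that removes this redundancy. Their main theorems are negative. Even with unlimited pretext data, there is a distribution on which the minimizers of their training loss fail whenever $n_0=o(d_f)$, where $d_f$ is the dimension of $f(x)$. They extend this to a family of similar losses, and to a bound in terms of model capacity.

Those results rest on the ability of the loss to interpolate the labels, so they do not constrain other learners. They also have no matching upper bound and do not quantify the effect of finite pretext data. This leaves the following question.

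> *How many downstream labels does the best learner need to find a processor?*

We show that the answer depends on neither $d_f$ nor model capacity. It depends on how the canonical correlations between $x$ and $z$ are *spaced*. A valid processor exists only if the label spans an invariant subspace of a matrix determined by the pretext task (Section 3). Labels are needed to locate that subspace in the spectrum, and to separate directions that the pretext sample cannot tell apart.

Our contributions are the following.

- *Lower bounds for all learners.* If two canonical correlations coincide, no finite number of labels lets any learner satisfy the criteria exactly (Theorem 2). For every spectrum, we bound from below how much the criteria must be violated (Theorem 3).
- *A matching learner.* A spectral filtering procedure attains this bound without knowing the spectrum, with constants independent of all dimensions (Theorem 4).
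- *Provable boosting.* For an evenly spread spectrum and enough pretext data, the processor reduces the downstream excess risk of standard SSL by a factor of order $\dim(z)/\dim(y)$. For a flat spectrum, no method gains more than a constant factor (Corollary 2).

All proofs are in the supplementary material.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data Distribution.** Let $x\in\mathbb R^p$, $z\in\mathbb R^d$ and $y\in\mathbb R^k$, with $p\ge d\ge2k$. We use the family on which Teng et al. prove their Theorems 1, 2 and 4, with the scale of $y$ set to one:

$$\mathbb Ez=0,\qquad \mathbb Ezz^\top=I_d,\qquad y=Bz,\qquad BB^\top=I_k. \tag{1}$$

Put $\psi(x)=\mathbb E[z\mid x]$ and $K=\mathbb E\psi\psi^\top$. Write the eigenvalues of $K$ as $s_1^2,\dots,s_d^2$ with $s_j\ge0$, and call $s$ the *pretext spectrum*. Set $s_j=0$ for $d<j\le p$.

**Processors.** A processor is a centered, square-integrable function $f(x)$ of any finite dimension $d_f$. It is *valid* if it meets the two criteria of Teng et al.:

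$$\mathbb E[fz^\top]-\mathbb E[fy^\top](\mathbb Eyy^\top)^{-1}\mathbb E[yz^\top]=0, \tag{C1}$$

$$f\ \text{ minimizes }\ \min_W\mathbb E\|y-Wf(x)\|^2\ \text{ among all processors.} \tag{C2}$$

Let $\Pi_f$ be the $L^2$ projection onto the span of the coordinates of $f$, applied coordinatewise. We measure the two violations by

$$\Delta_1(f)=\mathbb E\|\Pi_f(z-B^\top y)\|^2,\qquad \Delta_2(f)=\mathbb E\big\|\mathbb E[y\mid x]-\Pi_fy\big\|^2,$$

and put $\Delta=\Delta_1+\Delta_2$. The first is the redundancy that $f$ keeps, and the second is the predictive power that it loses.

**Learners.** A learner is any measurable, possibly randomized, rule that returns a processor. It receives $n_0$ samples of $(x,y)$ and $n_1$ samples of $(x,z)$, all independent. When $n_1=\infty$, it is given the law of $(x,z)$.

**Conventions.** Fix $\gamma\in(0,1/2)$. Positive constants $c,C$, including those hidden in $\asymp$, depend only on $\gamma$ unless stated otherwise. For matrices, $\|\cdot\|$ is the operator norm. We use $\infty\cdot0=0$.

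## 3 LEARNING PROCESSOR $f$

We first describe when a valid processor exists, and then build a learner from that description.

### 3.1 Structure of Valid Processors

The population loss of Teng et al. is $\mathcal L(f)=\mathbb E\|y-\Pi_fy\|^2-\lambda\,\mathbb E\|z-\Pi_fz\|^2$.

**Theorem 1 (Structure).** *Assume (1).*

*(a) A processor is valid if and only if $\Delta(f)=0$. A valid processor exists if and only if $B^\top B$ commutes with $K$.*

*(b) If one exists and $0<\lambda<1$, then $\mathcal L(f)-\min\mathcal L=\lambda\Delta_1(f)+(1-\lambda)\Delta_2(f)$.*

Like Teng et al., we assume from now on that a valid processor exists. By (b), all our distributions belong to their set $\mathbb S$, on which every minimizer of $\mathcal L$ is valid. Moreover, $\Delta$ is twice their excess population loss at $\lambda=1/2$.

By (a), there are an orthonormal basis $(u_j)$ with $Ku_j=s_j^2u_j$ and a set $S\subset[d]$ of size $k$ such that $B^\top B=\sum_{i\in S}u_iu_i^\top$.

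**Definition 1 (Gaussian Class).** For $s\in[\gamma,1-\gamma]^d$, the class $\mathcal G(s,S)$ consists of the laws (1) in which $(x,z)$ is centered Gaussian and

$$\mathbb Exx^\top=I_p,\qquad \mathbb Ezx^\top=\sum_{j\le d}s_ju_jv_j^\top,\qquad B^\top B=\sum_{i\in S}u_iu_i^\top,$$

for arbitrary orthonormal bases $(u_j)$ of $\mathbb R^d$ and $(v_j)$ of $\mathbb R^p$. Let $\mathcal G(s)=\bigcup_{|S|=k}\mathcal G(s,S)$.

**Definition 2 (Spectral Complexity).** Put

$$w_{ij}=\frac1{n_0+n_1(s_i-s_j)^2},\qquad r_i=\sum_{j\in[p]\setminus S}w_{ij},\qquad R(s,S)=\sum_{i\in S}\min\{1,r_i\}.$$

### 3.2 Filter Design

Let $\varphi(x)=x$ if $n_1<\infty$, and $\varphi(x)=K^{-1/2}\psi(x)$ if $n_1=\infty$. Set

$$m=\lfloor n_0/2\rfloor,\qquad n=\lfloor n_1/2\rfloor,\qquad h=\sqrt{m/n},\qquad t=\gamma^2/10^4,$$

and let $\tau>0$ be a small constant, fixed in Section D. Split the labeled data into two folds of size $m$. Let $\hat b$ and $\hat b'$ be the averages of $\varphi(x)y^\top$ over the two folds.

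**Filters.** The pretext data define two families of matrices, $(\Phi_\mu)$ and $(\Phi'_\mu)$.

- If $n_1=\infty$, both families consist of the projections onto the eigenspaces of $K$.
- If $n_1<\infty$ and $h>t/4$, both consist of the single matrix $I_p$.
- Otherwise, let $H$ be the empirical second-moment matrix of $n$ pretext vectors $(x,z)$. For $\mu\in h\mathbb Z\cap[1+\gamma/4,3]$, let $\Phi_\mu$ be the upper-left $p\times p$ block of
$$\Psi_\mu=h^2\big((H-\mu I)^2+h^2I\big)^{-1}.$$
Define $\Phi'_\mu$ in the same way from $n$ other pretext vectors.

**The filter learner.**

- *Step 1 (select).* Call $\mu$ *active* if $\|\Phi_\mu\|\ge t$ and $\operatorname{tr}\Phi_\mu\le\tau m$. For active $\mu$, let the columns of $O_\mu$ be the orthonormal eigenvectors of $\hat b^\top\Phi_\mu\hat b$ with eigenvalue at least $2t$.
- *Step 2 (estimate).* Place the matrices $\Phi'_\mu\hat b'O_\mu$, for active $\mu$, side by side to form $T$. Let $\hat V$ hold its top $k$ left singular vectors, and return $\hat f=\hat V^\top\varphi$.

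If $m=0$ or $T$ has rank below $k$, complete $\hat V$ arbitrarily to $k$ orthonormal columns. The learner is not told $s$ or $S$. For finite $n_1$ it runs in polynomial time.

## 4 TIGHT BOUNDS ON DOWNSTREAM SAMPLES

Section 4.1 treats the exact criteria with unlimited pretext data, which is the setting of Teng et al. Sections 4.2 and 4.3 contain the main result, which covers every $n_1$.

### 4.1 Warm-Up: Exact Criteria

**Theorem 2 (Dichotomy).** *Let $n_1=\infty$.*

*(a) Suppose $s\in[\gamma,1-\gamma]^d$ has a repeated entry. For every finite $n_0$ and every learner, there is a law in $\mathcal G(s)$ under which the output is valid with probability zero.*

*(b) Take any law (1) that admits a valid processor, with $K$ nonsingular and $s_i\ge\gamma$ for $i\in S$. Suppose that all unit linear forms of $\varphi(x)$ and of $y$ have sub-Gaussian norm at most $L$. If $s_i\ne s_j$ for all $i\in S$ and $j\notin S$, the filter learner returns a valid processor with probability at least $1-Cd\,e^{Ck-cn_0}$. Here $c,C,\tau$ depend on $\gamma$ and $L$.*

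**Remark 1.** Part (a) gives the kind of failure that Teng et al. prove, but for every learner and with no condition such as $n_0=o(d_f)$. Part (b) allows nonlinear, non-Gaussian data, and needs only $O(k+\log d)$ labels.

**Remark 2.** In the Gaussian class, appending Hermite polynomials of $x$ of degree at least two to $\hat f$ does not change $\Delta$. Our upper bounds for that class therefore hold for every prescribed $d_f\ge k$. So the $\Omega(d_f)$ requirement of Teng et al. is a property of their losses, and other learners can avoid it.

### 4.2 Lower Bound for All Learners

**Theorem 3 (Minimax Lower Bound).** *Let $s\in[\gamma,1-\gamma]^d$, $n_0\ge k$ and $0\le n_1\le\infty$.*

*(a) For every $S$ and every learner, even one that knows $s$ and $S$,*

$$\sup_{\mathcal P\in\mathcal G(s,S)}\mathbb E\,\Delta(\hat f)\ \ge\ c\,R(s,S).$$

*(b) For every learner,*

$$\sup_{\mathcal P\in\mathcal G(s)}\mathbb P\big(\Delta(\hat f)\ge\gamma^2/2\big)\ \ge\ c\min\{1,\,d\,e^{-Cn_0}\}.$$

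The learner may use any loss, function class and output dimension. Part (b) is the cost of not knowing $S$. It shows that the term $\log d$ in Remark 1 is necessary.

### 4.3 Matching Upper Bound

**Theorem 4 (Minimax Upper Bound).** *Under the assumptions of Theorem 3, for every $S$ and every law in $\mathcal G(s,S)$, the filter learner satisfies*

$$\mathbb E\,\Delta(\hat f)\ \le\ C\,R(s,S)+Cd\,e^{Ck-cn_0}.$$

The two theorems agree up to constants, apart from their exponential terms. When $k=O(\log d)$, both of those terms become small at $n_0\asymp\log d$.

**Remark 3.** One could estimate the eigenvectors of $K$ first and then select among them. With gaps of order $1/d$, the Davis–Kahan theorem justifies this only when $n_1\gg d^3$. The filter learner never resolves individual eigenvectors. It works at resolution $h\approx\sqrt{n_0/n_1}$ and leaves finer distinctions to the labels.

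## 5 EXAMPLES

### 5.1 Flat and Evenly Spread Spectra

Call $s$ *flat* if all its entries are equal, and *evenly spread* if $s_j=\gamma+(1-2\gamma)\frac{j-1}{d-1}$. For $0<n_1<\infty$, put

$$\eta=\min\Big\{\frac d{n_0},\ \frac d{\sqrt{n_0n_1}},\ \frac{d^2}{n_1}\Big\},\qquad \nu=\frac{p-d}{n_0+n_1}.$$

**Corollary 1 (Extreme Spectra).** *Every $s\in[\gamma,1-\gamma]^d$ satisfies*

$$c\,k\min\{1,\eta+\nu\}\ \le\ \max_SR(s,S)\ \le\ C\,k\min\{1,d/n_0+\nu\}.$$

*Up to constants, the evenly spread spectrum attains the left side and flat spectra attain the right side.*

For example, take $k=1$, a small constant target for $\mathbb E\Delta$, and $n_1\ge Cp$. The optimal number of labels is then $\Theta(d)$ for a flat spectrum and $\Theta(\log d+d^2/n_1)$ for the evenly spread one. No spectrum needs fewer.

When $n_0\ll n_1\ll d^2n_0$, the term $d/\sqrt{n_0n_1}$ is of smaller order than both $d/n_0$ and $d^2/n_1$. Combining the two samples thus improves the rate itself.

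### 5.2 Boosting the Downstream Task

Suppose there are $n_2$ labels in total and $2p\le n_1<\infty$. *Standard SSL* regresses $z$ on $x$, and then $y$ on the fitted representation, both by linear least squares. *Processor-based SSL* runs the filter learner on half of each sample. It then runs standard SSL on the other halves, with $\hat f(x)$ in place of $x$. The excess risk of a predictor $\hat g$ is $\mathbb E\|\hat g(x)-\mathbb E[y\mid x]\|^2$, averaged over the training data as well.

**Corollary 2 (Boosting).**

*(a) If $n_2\ge d+2$, standard SSL has excess risk at least $\gamma kd/n_2$ under every law in $\mathcal G(s)$.*

*(b) If $s$ is evenly spread and $n_2\ge C(k+\log d)$, then under every law in $\mathcal G(s)$, processor-based SSL has excess risk at most*

$$Ck\Big(\frac k{n_2}+\frac d{\sqrt{n_1n_2}}+\frac p{n_1}\Big).$$

*(c) If $s$ is flat and $n_2\ge k$, every method has worst-case excess risk at least $ck\min\{1,d/n_2\}$ over $\mathcal G(s)$.*

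With enough pretext data, (b) gives the order $k^2/n_2$ that least squares has under conditional independence. This holds although the partial covariance of $x$ and $z$ given $y$ has rank $d-k$.

## 6 RELATED WORKS

**Theory of Pretext-Based SSL.** The two-step formulation is due to Lee et al. (2021). The processor, the two criteria and the family (1) are due to Teng et al. (2022), the closest work to this paper. Du and Xiang (2024) give upper bounds without conditional independence when the redundancy is approximately low-rank. In our setting it has rank $d-k$. Tinati and Tu (2026) derive the limiting risk of two-stage pipelines in fixed dimension. Njaradi et al. (2026) study representation size and the trade-off between unlabeled and labeled data. These analyses concern specified pipelines, whereas Theorem 3 concerns all learners.

**Statistical Tools.** The commutation condition of Theorem 1 is of the kind assumed in envelope models (Cook, Li and Chiaromonte, 2010). Here it follows from the existence of a processor. Given that condition, Theorem 2(b) is close to classical support recovery by thresholding.

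Lemma 1 adapts the van Trees argument with a Haar prior of Wahl (2021), who obtained lower bounds with inverse squared gaps for principal subspaces. We apply it to two samples and to processors of unrestricted dimension.

Lemma 4 uses Gaussian integration by parts for resolvents, a standard method (Pastur and Shcherbina, 2011). It describes the overlap profile studied by Ledoit and Péché (2011); see also the local laws of Knowles and Yin (2017). We prove the multiplicative form that we need directly. Resolvent filters are also familiar from numerical eigenvalue computation (Polizzi, 2009).

## 7 FUTURE WORK

We have characterized the cost of learning a processor in terms of the pretext spectrum. Three limitations remain. The results for finite $n_1$ assume whitened Gaussian data. All results assume that an exactly valid processor exists, and it would be useful to allow approximate commutation. Finally, when $k\gg\log d$ we do not know whether the term $k$ in the requirement $n_0\gtrsim k+\log d$ can be reduced.

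---

# Supplementary Material

Sections A–D prove Theorems 1–4, and Section E proves the corollaries. We use the following classical facts, in which $X$ is a standard Gaussian vector.

- **Nets.** The norm of an $a\times b$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{a+b}$ pairs of unit vectors.
- **Bernstein.** An average $\bar\xi$ of $m$ i.i.d. centered variables of bounded sub-exponential norm satisfies $\mathbb P(|\bar\xi|>u)\le2e^{-cm\min(u,u^2)}$ and $\|\bar\xi\|_{L^r}\le C(\sqrt{r/m}+r/m)$.
- **Poincaré and concentration.** $\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2$. If $F$ is 1-Lipschitz, then $\mathbb P(F-\mathbb EF>u)\le e^{-u^2/2}$.
- **Isoperimetry.** If $F$ is 1-Lipschitz and $\mathbb P(F>a)\le1/2$, then $\mathbb P(F>a+u)\le e^{-u^2/2}\,\mathbb P(F>a)$. This follows from Gaussian isoperimetry and the same inequality for the standard normal tail.
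- **Covariance identity.** For smooth Lipschitz $F_1,F_2$,
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\big\langle\nabla F_1(uX+\sqrt{1-u^2}X'),\nabla F_2(X)\big\rangle\,du,$$
where $X'$ is an independent copy of $X$. We extend both sides bilinearly to complex functions.
- **Kolmogorov.** The Hilbert transform of $g\in L^1(\mathbb R)$ exceeds $u$ in modulus on a set of measure at most $C\|g\|_1/u$.
- **Bretagnolle–Huber.** $\mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $\mathcal E$.

## A Proof of Theorem 1

The left side of (C1) equals $\mathbb E[fz^\top](I-B^\top B)$, which vanishes exactly when $\Delta_1=0$. Criterion (C2) holds exactly when the coordinates of $\mathbb E[y\mid x]=B\psi$ lie in the span of $f$, that is, when $\Delta_2=0$.

If $f$ is valid, write $B\psi=Wf$. Since $\mathbb E\psi z^\top=K$,

$$BK(I-B^\top B)=W\,\mathbb E[fz^\top](I-B^\top B)=0.$$

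So the row space of $B$ is invariant under the symmetric matrix $K$, and $K$ commutes with $B^\top B$. Conversely, if they commute, then $f=B\psi$ is valid.

For (b), we have $\mathbb E\|\Pi_fz\|^2=\mathbb E\|\Pi_fy\|^2+\Delta_1$ and $\mathbb E\|\Pi_fy\|^2=\mathbb E\|B\psi\|^2-\Delta_2$. Therefore

$$\mathcal L(f)=k-\lambda d-(1-\lambda)\mathbb E\|B\psi\|^2+\lambda\Delta_1+(1-\lambda)\Delta_2.\qquad\square$$

We record a formula for later use. Suppose $\mathbb E\varphi\varphi^\top=I$ and $\psi=\sum_{j\le d}s_ju_jv_j^\top\varphi$. This covers $\varphi=x$ in the Gaussian class, and $\varphi=K^{-1/2}\psi$ with $v_j=u_j$. Let $M=\mathbb E(\Pi_f\varphi)(\Pi_f\varphi)^\top$ and $M_{ij}=v_i^\top Mv_j$. Then $0\preceq M\preceq I$, and $\Pi_fz=\Pi_f\psi$ gives

$$\Delta_1=\sum_{j\notin S}s_j^2M_{jj},\qquad \Delta_2=\sum_{i\in S}s_i^2(1-M_{ii}). \tag{2}$$

In all lower bounds we take $\varphi=x$. The matrix $M$ then depends only on $f$, since the law of $x$ is fixed.

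## B Proof of Theorem 2

Part (b) is proved together with Theorem 4 in Section D.

For (a), let $s_i=s_j$ with $i\ne j$, and choose $S$ containing $i$ but not $j$. Rotate both pairs $(u_i,u_j)$ and $(v_i,v_j)$ by an angle $\theta\in[0,\pi/2)$, and set $y=(u_l(\theta)^\top z)_{l\in S}$. The law of $(x,z)$ does not depend on $\theta$. The laws of $(x,y)$ are nondegenerate Gaussians, so the laws $\mathbb P_\theta$ of the learner's input have the same null sets.

By (2), a processor valid at $\theta$ has $Mv_i(\theta)=v_i(\theta)$ and $Mv_j(\theta)=0$. These equations determine $\theta$. Hence the events "the output is valid at $\theta$" are disjoint, and only countably many have positive $\mathbb P_0$-probability. For every other $\theta$, the event is also $\mathbb P_\theta$-null. $\square$

## C Proof of Theorem 3

**Part (a).** Draw the two bases independently from Haar measure, and set $y=(u_i^\top z)_{i\in S}$. Expectations now include this prior. Put $\bar M_j=\mathbb EM_{jj}$.

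**Lemma 1.** *For every $i\le d$,*

$$\bar M_i(1-\bar M_i)\ge\frac{\gamma^2}2\sum_{j\in[p]\setminus\{i\}}w_{ij}(\bar M_i-\bar M_j)^2.$$

Let $\epsilon_i=1-\bar M_i$ for $i\in S$, let $\epsilon_j=\bar M_j$ for $j\in[d]\setminus S$, and let $\epsilon=\sum_{j\le d}\epsilon_j$. By (2), $\mathbb E\Delta\ge\gamma^2\epsilon$. Split $r_i=r_i'+r_i''$ according to $j\le d$ and $j>d$.

For $i\in S$ and $j\in[d]\setminus S$ we have $(\bar M_i-\bar M_j)^2\ge1-2\epsilon_i-2\epsilon_j$. If $\epsilon_i\le1/4$, Lemma 1 and $w_{ij}\le1/n_0$ give $2\gamma^{-2}\epsilon_i\ge r_i'/2-2\epsilon/n_0$. Thus, whatever the value of $\epsilon_i$,

$$\min\{1,r_i'\}\le4\gamma^{-2}\epsilon_i+4\epsilon/n_0.$$

Since $k\le n_0$, summing gives $\sum_{i\in S}\min\{1,r_i'\}\le C\epsilon$.

Next, $r_i''\le\nu/\gamma^2$, where $\nu=(p-d)/(n_0+n_1)$. Choose an injection $i\mapsto i'$ from $S$ into $[d]\setminus S$. Add Lemma 1 for $i$ and for $i'$, keeping only the terms $j>d$. In these terms both weights are at least $1/(n_0+n_1)$, so

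$$\epsilon_i+\epsilon_{i'}\ge\frac{\gamma^2\nu}4(\bar M_i-\bar M_{i'})^2=\frac{\gamma^2\nu}4(1-\epsilon_i-\epsilon_{i'})^2.$$

Hence $\epsilon_i+\epsilon_{i'}\ge\min\{1/2,\gamma^2\nu/16\}$, and $\sum_{i\in S}\min\{1,r_i''\}\le C\epsilon$. Together the two bounds give $R(s,S)\le C\,\mathbb E\Delta$.

**Part (b).** Take the standard bases. For $j=k,\dots,d$, let $\mathbb P_j$ be the law of the learner's input when $y=(z_1,\dots,z_{k-1},z_j)$. There are at least $\max\{2,d/2\}$ such laws, and they share the pretext distribution.

Let $\mathcal E_j$ be the event that $\Delta<\gamma^2/2$ for the $j$-th law. On $\mathcal E_j$, (2) shows that $j$ is the only index in $\{k,\dots,d\}$ with $M_{jj}>1/2$. So these events are disjoint.

Let $\mathbb Q$ be the law obtained by replacing the last label coordinate with an independent standard Gaussian. A Gaussian integral gives

$$\mathbb E_{\mathbb Q}(d\mathbb P_j/d\mathbb Q)^2=(1-s_j^2)^{-n_0}\le\gamma^{-n_0}.$$

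Some $j$ has $\mathbb Q(\mathcal E_j)\le2/d$, and then $\mathbb P_j(\mathcal E_j)^2\le2/(d\gamma^{n_0})$ by Cauchy–Schwarz. If $d\gamma^{n_0}\ge8$, the failure probability is therefore at least $1/2$.

Otherwise, note that the last label coordinate has conditional law $N(s_jx_j,1-s_j^2)$, so $\mathrm{KL}(\mathbb P_k\|\mathbb P_{k+1})\le Cn_0$. By Bretagnolle–Huber, one of these two laws has failure probability at least $\frac14e^{-Cn_0}\ge\frac1{32}d\gamma^{n_0}e^{-Cn_0}$. $\square$

### C.1 Proof of Lemma 1

Fix $j\ne i$ with $w_{ij}>0$. Consider the rotation

$$v_i(\theta)=v_i\cos\theta+v_j\sin\theta,\qquad v_j(\theta)=-v_i\sin\theta+v_j\cos\theta.$$

If $j\le d$, rotate $(u_i,u_j)$ in the same way.

At $\theta=0$, the derivative of $\mathbb Ezx^\top$ has squared Frobenius norm at most $2(s_i-s_j)^2$. The derivative of $\mathbb Exy^\top$ has squared Frobenius norm at most 2. The covariance matrices of $(x,z)$ and of $(x,y)$ are at least $\gamma I$. A centered Gaussian family has Fisher information $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2$. Hence the score $\xi$ of all the data satisfies

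$$\mathbb E\xi^2\le\frac2{\gamma^2w_{ij}}.$$

If $n_1=\infty$, then $w_{ij}>0$ forces $s_i=s_j$. The pretext law is then constant in $\theta$, and only the labels enter the score.

Generate the data from the rotated bases, and evaluate $v_i^\top Mv_j$ in the unrotated basis. By Haar invariance, the expectation equals $\mathbb E[v_i(-\theta)^\top Mv_j(-\theta)]$ with data from the unrotated bases. Differentiate at $\theta=0$. This is permitted because $M$ is bounded and the covariances lie in a compact set of positive definite matrices. We obtain

$$\mathbb E[M_{ij}\xi]=\bar M_i-\bar M_j.$$

By Cauchy–Schwarz, $\mathbb EM_{ij}^2\ge\frac{\gamma^2}2w_{ij}(\bar M_i-\bar M_j)^2$. Finally, $M^2\preceq M$ gives $\sum_{j\ne i}M_{ij}^2\le M_{ii}(1-M_{ii})$. Take expectations and apply Jensen's inequality. $\square$

## D Proof of Theorem 4

We prove Theorem 2(b) at the same time, so constants may depend on $L$. In the Gaussian class $L$ is an absolute constant. When $n_1=\infty$ we take $v_j=u_j$, as in Section A.

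Write $P=\sum_{i\in S}v_iv_i^\top$, $P^\perp=I-P$ and $\rho_i=\min\{1,r_i\}$. Then

$$b:=\mathbb E\varphi y^\top=\sum_{i\in S}s_iv_i(Bu_i)^\top,$$

where $(Bu_i)_{i\in S}$ is an orthonormal basis of $\mathbb R^k$. The first lemma controls the label noise.

**Lemma 2.** *Let $\Xi=\hat b-b$.*

*(i) For a fixed matrix $F$ and unit vector $g$, $\mathbb E\|F\Xi g\|^2\le C\|F\|_F^2/m$.*

*(ii) There is $C_0=C_0(L)$ with the following property. If $\tau\le1$, $k\le\tau m$, and a fixed $\Phi$ satisfies $0\preceq\Phi\preceq I$ and $\operatorname{tr}\Phi\le\tau m$, then $\mathbb P(\|\Phi^{1/2}\Xi\|>C_0\sqrt\tau)\le e^{-\tau m}$.*

Fix $\tau\le1$ with $C_0\sqrt\tau\le t/6$. Then fix $\delta\in(0,\tau]$ small enough for Lemma 3 below, whose constants do not depend on $\delta$. Put $S_0=\{i\in S:r_i\le\delta\}$.

For our output, $M=\hat P:=\hat V\hat V^\top$, so (2) gives

$$\Delta(\hat f)\le2\|(I-\hat P)P\|_F^2\le2k. \tag{3}$$

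If $k>\delta m$, both theorems are trivial once the constant in $e^{Ck}$ is large. If $S_0=\emptyset$, then $R\ge\delta k$ and (3) suffices. So assume $k\le\delta m$ and $S_0\ne\emptyset$.

In the two cases with deterministic filters, discard those of trace above $\tau m$, since they are never active. Let $D_\mu=\mathbb E\Phi_\mu$ and $D_\mu(j)=v_j^\top D_\mu v_j$.

**Lemma 3.** *The filters have the following properties.*

**(F1)** *$0\preceq\Phi_\mu\preceq I$ and $\sum_\mu\Phi_\mu\preceq5I$. Every $v_j$ is an eigenvector of $D_\mu$.*

**(F2)** *Each $i\in S_0$ has a deterministic index $\mu(i)$ with $D_{\mu(i)}(i)\ge1/16$.*

**(F3)** *If $i\in S$ and $D_\mu(i)\ge t$, then for every unit vector $a$ in the range of $P$,*

$$\mathbb E\|P^\perp\Phi_\mu a\|^2+m^{-1}\mathbb E\|P^\perp\Phi_\mu\|_F^2\le C\rho_i.$$

**(F4)** *For fixed vectors with $\|a\|\le1$ and $\sum_\mu\|a_\mu\|^2\le1$,*

$$\mathbb P\Big(\Big|\sum_\mu a^\top(\Phi_\mu-D_\mu)a_\mu\Big|>u\Big)\le2e^{-cmu^2}.$$

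**(F5)** *With probability at least $1-Cke^{-cm}$, the following all hold: $\|P(\Phi_\mu-D_\mu)P\|\le t/2$ for every $\mu$; $\operatorname{tr}\Phi_{\mu(i)}\le\tau m$ for every $i\in S_0$; and at most $Cd$ filters have norm at least $t$.*

We first deduce the theorems from these lemmas.

**Selection.** Condition on first-fold filters that satisfy (F5). Every $\mu(i)$ with $i\in S_0$ is then active. By Lemma 2(ii), with probability at least $1-Cde^{-\tau m}$ we have $\|\Phi_\mu^{1/2}\Xi\|\le t/6$ for all active $\mu$. For these $\mu$,

$$\|\hat b^\top\Phi_\mu\hat b-b^\top D_\mu b\|\le t/2+t/3+t^2/36\le t. \tag{4}$$

Fix first folds for which all of this holds. The second folds are independent of them.

The eigenvalues of $b^\top D_\mu b$ are $s_i^2D_\mu(i)$ for $i\in S$. Let $I_\mu=\{i\in S:D_\mu(i)\ge t\}$. By (4) and Weyl's inequality, $O_\mu$ has at most $|I_\mu|$ columns. By (F1), each $i$ lies in at most $5/t$ of the sets $I_\mu$. In particular, $T$ has at most $5k/t$ columns. Inequality (4) also gives

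$$\|(I-O_\mu O_\mu^\top)b^\top D_\mu^{1/2}\|^2\le3t. \tag{5}$$

**The signal is kept.** The conditional mean of $T$ is $\bar T=[D_\mu bO_\mu]_{\mu\text{ active}}$, and $P\bar T=\bar T$. For a unit vector $a\in\operatorname{span}\{v_i:i\in S_0\}$, (5), (F1) and (F2) give

$$\|\bar T^\top a\|^2\ge\sum_{\mu\text{ active}}\big(\|b^\top D_\mu a\|^2-3t\,a^\top D_\mu a\big)\ge\frac{\gamma^2}{256}-15t\ge\Big(\frac\gamma{25}\Big)^2.$$

Now take a unit vector $a$ in the range of $P$ and a unit vector $g=(g_\mu)$. Then

$$a^\top(T-\bar T)g=\sum_\mu a^\top(\Phi'_\mu-D_\mu)bO_\mu g_\mu+\sum_\mu(\Phi'_\mu a)^\top(\hat b'-b)O_\mu g_\mu.$$

The first sum is controlled by (F4). Given the filters, the second is an average of $m$ i.i.d. centered variables. By (F1), their sub-exponential norm is at most $C\sum_\mu\|\Phi'_\mu a\|\|g_\mu\|\le C\sqrt5$.

Bernstein's inequality and the net bound now give $\|PT-\bar T\|\le\gamma/50$ with probability at least $1-Ce^{Ck-cm}$. On this event, $PT$ has at least $|S_0|$ singular values of size at least $\gamma/50$.

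**The redundancy is removed.** Let $g$ be a column of $O_\mu$. Independence, Lemma 2(i) and (F3) give

$$\mathbb E\|P^\perp\Phi'_\mu\hat b'g\|^2\le\mathbb E\|P^\perp\Phi'_\mu bg\|^2+\frac Cm\mathbb E\|P^\perp\Phi'_\mu\|_F^2\le C\min_{i\in I_\mu}\rho_i.$$

Summing over the columns,

$$\mathbb E\|P^\perp T\|_F^2\le C\sum_\mu\sum_{i\in I_\mu}\rho_i\le C\,R(s,S). \tag{6}$$

**Conclusion.** The projection $\hat P$ gives a best rank-$k$ approximation of $T$, so $\|(I-\hat P)T\|_F\le\|P^\perp T\|_F$. Let $P_0\preceq P$ project onto the top $|S_0|$ left singular vectors of $PT$. On the event above,

$$\frac\gamma{50}\|(I-\hat P)P_0\|_F\le\|(I-\hat P)PT\|_F\le2\|P^\perp T\|_F.$$

By (3),

$$\Delta(\hat f)\le C\|P^\perp T\|_F^2+2|S\setminus S_0|,\qquad\text{where } |S\setminus S_0|\le R(s,S)/\delta. \tag{7}$$

The excluded events have total probability at most $Cde^{Ck-cm}$, and $\Delta\le2k$ on them. With (6) and (7), this proves Theorem 4.

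In Theorem 2(b) we have $R(s,S)=0$. Then (6) and (7) give $\Delta=0$ almost surely outside the excluded events. $\square$

### D.1 Proof of Lemma 2

For each row $a^\top$ of $F$,

$$\mathbb E(a^\top\Xi g)^2\le m^{-1}\mathbb E(a^\top\varphi)^2(y^\top g)^2\le C\|a\|^2/m.$$

This proves (i).

For (ii), let $r=\lceil\tau m\rceil$, so that $k\le r\le2\tau m$. For a projection $E$ of rank at most $r$, the net bound and Bernstein's inequality give

$$\big\|\,\|E\Xi\|\,\big\|_{L^{2r}}\le2\cdot9^{(r+k)/(2r)}\,C\big(\sqrt{r/m}+r/m\big)\le C\sqrt\tau.$$

Order the eigenvectors of $\Phi$ by decreasing eigenvalue and group them in blocks of size $r$. Let $E_j$ be the projection of block $j$, and $\phi_j$ its largest eigenvalue. Each $\phi_{j+1}$ is at most the average eigenvalue of block $j$, so $\sum_j\phi_j\le1+\operatorname{tr}\Phi/r\le2$.

We have $\|\Phi^{1/2}\Xi\|^2\le\sum_j\phi_j\|E_j\Xi\|^2$. By Minkowski's inequality, the $L^r$ norm of the left side is at most $C\tau$. Markov's inequality at $e$ times this level finishes the proof. $\square$

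### D.2 A Resolvent Estimate

This subsection concerns the third kind of filter, for which $h\le t/4$ and $m=nh^2\ge1/\delta$. Put $q=p+d$. For $i\in S_0$,

$$\delta\ge r_i\ge\frac{p-k}{n_0+n_1}\ge\frac p{12n},$$

so $q\le24\delta n\le n$.

The covariance $\Sigma$ of $(x,z)$ has trace $q$. Its eigenpairs are $\big(1\pm s_j,\ (v_j,\pm u_j)/\sqrt2\big)$ for $j\le d$, and $\big(1,(v_j,0)\big)$ for $j>d$. List them as $(\kappa_l,e_l)$, so that $\gamma\le\kappa_l\le2$, and work in this basis. Then $H=WW^\top$ with $W=\Sigma^{1/2}X/\sqrt n$, where $X$ is a standard Gaussian $q\times n$ matrix.

For real $\mu$, put $\zeta=\mu+\mathrm ih$ and $G=(H-\zeta)^{-1}$. Thus $\Psi_\mu=h\operatorname{Im}G=h^2|G|^2$. Define

$$\omega_l=\mathbb E(\Psi_\mu)_{ll},\qquad N=\sum_l\omega_l,\qquad \alpha=1-\tfrac1n\mathbb E\operatorname{tr}HG,\qquad \beta=-\operatorname{Im}\alpha=\tfrac hn\mathbb E\operatorname{tr}H|G|^2\ge0.$$

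Changing the sign of a row of $X$ preserves its law, so $\mathbb E\Psi_\mu$ is diagonal.

**Lemma 4.** *For $\delta$ small, every $\mu\in[1,3]$ and every $l$,*

$$\frac12\,\frac{h(h+\kappa_l\beta)}{|\kappa_l\alpha-\zeta|^2}\ \le\ \omega_l\ \le\ 2\,\frac{h(h+\kappa_l\beta)}{|\kappa_l\alpha-\zeta|^2}.$$

*Moreover, $\beta\le25hN/m$ and $N\le m(2\beta/h+4)$.*

*Proof.* For a real vector $a$, let $|a|_\mu^2=\|Ga\|^2+\|W^\top Ga\|^2$. Since $1+\lambda\le5+|\lambda-\zeta|^2$ for $\lambda\ge0$,

$$|a|_\mu^2\le5h^{-2}a^\top\Psi_\mu a+\|a\|^2\le6h^{-2}\|a\|^2. \tag{8}$$

We have $\mathbb E(H^2)_{ll}=\kappa_l^2(1+1/n)+\kappa_lq/n\le10$, so $\mathbb E\|(H-\zeta)e_l\|^2\le20$. Jensen's inequality gives $\omega_l/h^2\ge1/20$. With (8), this yields

$$\mathbb E|e_l|_\mu^2\le25\,\omega_l/h^2. \tag{9}$$

Summing (9) over $l$ proves the bound on $\beta$. The bound on $N$ follows from $q\le n$ and $|G|^2\preceq2H|G|^2+4I$. The latter holds because every $\lambda\ge0$ has $\lambda\ge1/2$ or $|\lambda-\zeta|\ge1/2$.

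For real $a,a'$, differentiation gives

$$\nabla_X(a^\top Ga')=-n^{-1/2}\Sigma^{1/2}G(aa'^\top+a'a^\top)GW.$$

This is a sum of two rank-one matrices. Its nuclear norm, which dominates its Frobenius norm, satisfies

$$\|\nabla_X(a^\top Ga')\|_{\rm nuc}\le\sqrt{2/n}\;|a|_\mu|a'|_\mu. \tag{10}$$

Also $\operatorname{tr}HG=q+\zeta\operatorname{tr}G$ has gradient $-2\zeta n^{-1/2}\Sigma^{1/2}G^2W$. By (8), the *operator* norm of this gradient is at most $C/(\sqrt n\,h^2)$ for every $X$. The covariance identity and the duality of the two norms now give

$$|\operatorname{Cov}(\operatorname{tr}HG,G_{ll})|\le\frac C{nh^2}\mathbb E|e_l|_\mu^2\le C\,\mathbb E|e_l|_\mu^2. \tag{11}$$

Apply Gaussian integration by parts to $(HG)_{ll}=\sum_{r\le n}W_{lr}(W^\top G)_{rl}$. The result is

$$1+\zeta\,\mathbb EG_{ll}=\mathbb E(HG)_{ll}=\kappa_l\,\mathbb E\Big[G_{ll}-\tfrac1n(\operatorname{tr}HG)G_{ll}-\tfrac1n(GHG)_{ll}\Big].$$

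Rearranging,

$$(\kappa_l\alpha-\zeta)\mathbb EG_{ll}-1=\frac{\kappa_l}n\Big[\operatorname{Cov}(\operatorname{tr}HG,G_{ll})+\mathbb E(GHG)_{ll}\Big].$$

Since $|(GHG)_{ll}|\le|e_l|_\mu^2$, (9) and (11) bound the modulus of the right side by $C\omega_l/m$. Multiply by $h/(\kappa_l\alpha-\zeta)$, which has modulus at most one, and take imaginary parts:

$$\Big|\omega_l-\frac{h(h+\kappa_l\beta)}{|\kappa_l\alpha-\zeta|^2}\Big|\le\frac{C\omega_l}m\le\frac{\omega_l}2.\qquad\square$$

### D.3 Proof of Lemma 3

**Deterministic filters.** Here (F1), (F4), and the first and last claims of (F5) are immediate. Also $P^\perp\Phi_\mu P=0$.

Suppose $n_1=\infty$. The eigenspace containing $v_i$ has dimension at most $k+n_0r_i$. For $i\in S_0$ this is at most $4\delta m\le\tau m$, which gives (F2) and the rest of (F5). If the filter containing $v_i$ is retained, then $\|P^\perp\Phi_\mu\|_F^2=n_0r_i\le\tau m$. This gives (F3).

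Suppose $h>t/4$. Then $n_0+n_1\le Cm$, so $p/m\le Cr_i$ for every $i\in S$. Since $S_0\ne\emptyset$, we get $p\le C\delta m\le\tau m$. The filter $I_p$ is therefore retained and satisfies (F2), (F3) and (F5).

For the resolvent filters, put $\chi(u)=h^2/(h^2+u^2)$. Let $J$ index the eigenvectors of $\Sigma$ that come from $j\notin S$. Since $n_0\le3m$ and $n_1\le3n$, for $i\in S$ and $\kappa\in\{1+s_i,1-s_i\}$ we have

$$\sum_{l\in J}\chi(\kappa_l-\kappa)\le6mr_i. \tag{12}$$

**(F1).** We have $\Psi_\mu=\chi(H-\mu)$ and $\sum_{\mu\in h\mathbb Z}\chi(\lambda-\mu)\le1+\pi<5$. Since $\mathbb E\Psi_\mu$ is diagonal, each $v_j$ is an eigenvector of $D_\mu$. For $j\le d$, its eigenvalue $D_\mu(j)$ is the average of the two values $\omega_l$ that belong to $1\pm s_j$.

**(F2).** Let $i\in S_0$ and $\kappa=1+s_i$, with index $l_0$. We first locate the point to which sampling shifts this eigenvalue.

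As a function of $\mu\in\mathbb R$, $1-\operatorname{Re}\alpha$ is, up to sign, the Hilbert transform of $\beta$. Also $\int\beta\,d\mu=\pi q/n\le24\pi\delta$. By Kolmogorov's inequality, for small $\delta$ the set where $|1-\operatorname{Re}\alpha|\ge\gamma/8$ has measure below $\gamma/4$.

So the continuous function $\kappa\operatorname{Re}\alpha-\mu$ is positive somewhere in $[\kappa-\gamma/2,\kappa-\gamma/4]$ and negative somewhere in $[\kappa+\gamma/4,\kappa+\gamma/2]$. It has a zero $\mu^*\in[1+\gamma/2,2]$.

At $\mu^*$ we have $\operatorname{Re}\alpha\ge1/2$, and hence $|\kappa_l\alpha-\zeta|^2\ge(\kappa_l-\kappa)^2/4+h^2$. Lemma 4 gives

$$\omega_l\le8(1+50N/m)\,\chi(\kappa_l-\kappa).$$

By (12), $\sum_l\chi(\kappa_l-\kappa)\le2k+6mr_i\le8\delta m$. Thus $N\le64\delta m+3200\,\delta N$. For $\delta\le1/6400$ it follows that $N\le128\delta m$ and $\beta\le h/2$. Lemma 4 then gives

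$$\omega_{l_0}\ge\frac h{2(h+\kappa\beta)}\ge\frac14.$$

Let $\mu(i)$ be the point of $h\mathbb Z$ nearest to $\mu^*$. It lies in $[1+\gamma/4,3]$. A shift of at most $h/2$ changes $\chi$ by a factor of at most 2. Therefore

$$D_{\mu(i)}(i)\ge1/16,\qquad \mathbb E\operatorname{tr}\Psi_{\mu(i)}\le256\,\delta m. \tag{13}$$

**(F3).** If $D_\mu(i)\ge t$, one of the two eigenvalues $\kappa=1\pm s_i$ has $\omega\ge t$. Lemma 4 then gives $|\kappa\alpha-\zeta|\le2h/t\le1/2$. Hence $\beta\le2h/(t\gamma)$ and $|\alpha|\ge1/4$. For every $l$, since $|\kappa_l\alpha-\zeta|\ge h$,

$$|\kappa_l-\kappa|/4\le|\kappa_l\alpha-\zeta|+2h/t\le(1+2/t)\,|\kappa_l\alpha-\zeta|.$$

Lemma 4 now gives $\omega_l\le C\chi(\kappa_l-\kappa)$ and $N\le Cm$. With (12),

$$\sum_{l\in J}\omega_l\le Cm\rho_i. \tag{14}$$

Since $\Psi_\mu^2\preceq\Psi_\mu$, we have $\mathbb E\|P^\perp\Phi_\mu\|_F^2\le\sum_{l\in J}\omega_l$.

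Put $\tilde a=(a,0)$. Then $\|P^\perp\Phi_\mu a\|^2\le\sum_{l\in J}(e_l^\top\Psi_\mu\tilde a)^2$. For $l\in J$ the variable $e_l^\top\Psi_\mu\tilde a$ has mean zero, because $\mathbb E\Psi_\mu$ is diagonal and $e_l\perp\tilde a$. By the Poincaré inequality and (8)–(10), its variance is at most $C\omega_l/m$. Now (14) proves (F3).

**(F4).** The grid has at most $3/h$ points. So (8) and $\sum_\mu\Psi_\mu\preceq5I$ give $\sum_\mu|\tilde a|_\mu^2\le28/h^2$. Put $\tilde a_\mu=(a_\mu,0)$. By (8), (10) and Cauchy–Schwarz, the function $\sum_\mu a^\top\Phi_\mu a_\mu$ of $X$ has gradient norm at most

$$h\sqrt{2/n}\,\sum_\mu|\tilde a|_\mu|\tilde a_\mu|_\mu\le\frac C{h\sqrt n}=\frac C{\sqrt m}.$$

Gaussian concentration proves (F4).

**(F5), first claim.** The variable $Z_\mu=\|P(\Phi_\mu-D_\mu)P\|$ is a supremum of $C/\sqrt m$-Lipschitz functions of $X$. By (F4) and the net bound, $\mathbb EZ_\mu\le C\sqrt{k/m}\le t/8$ for small $\delta$. So $\mathbb P(Z_\mu>t/4)\le1/2$. Isoperimetry and Markov's inequality give

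$$\mathbb P(Z_\mu>t/2)\le e^{-cm}\,\mathbb P(Z_\mu>t/4)\le\frac4t\,e^{-cm}\,\mathbb EZ_\mu.$$

Since $Z_\mu\le\operatorname{tr}P\Phi_\mu+\operatorname{tr}PD_\mu$, (F1) gives $\sum_\mu\mathbb EZ_\mu\le10k$. The union bound therefore costs $Cke^{-cm}$, however fine the grid is.

**(F5), second claim.** Along a perturbation $dW$, (8) gives

$$\|dG\|_F\le2\|G\|\,\|W^\top G\|\,\|dW\|_F\le Ch^{-2}\|dW\|_F.$$

So $\sqrt{\operatorname{tr}\Psi_\mu}=h\|G\|_F$ is $C/\sqrt m$-Lipschitz in $X$. At $\mu(i)$, (13) bounds its mean by $\frac12\sqrt{\tau m}$ for small $\delta$. Concentration gives $\mathbb P(\operatorname{tr}\Phi_{\mu(i)}>\tau m)\le e^{-cm}$.

**(F5), third claim.** If $\|\Phi_\mu\|\ge t$, then $H$ has an eigenvalue within $h/\sqrt t\le\gamma/8$ of $\mu$. That eigenvalue is at least $1+\gamma/8$.

Since $p\le12\delta n$, the net bound and Bernstein's inequality show that the upper-left $p\times p$ block of $H$ has norm below $1+\gamma/8$, with probability at least $1-2e^{-cn}$. By Cauchy interlacing, $H$ then has at most $d$ eigenvalues of size at least $1+\gamma/8$. Each of them accounts for at most $2/\sqrt t+1$ grid points. As $n\ge m$, this completes the proof. $\square$

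## E Proofs of the Corollaries

### E.1 Proof of Corollary 1

The indices $j>d$ contribute between $\nu$ and $\nu/\gamma^2$ to each $r_i$. The other indices contribute at most $(d-k)/n_0$, with equality for flat spectra. This proves the claims about the right side.

Let $l_*=d\sqrt{n_0/n_1}$, so that $\eta=\min\{d,l_*,l_*^2\}/n_0$. For the evenly spread spectrum, the indices $j\le d$ contribute at most

$$\frac C{n_0}\sum_{l=1}^d\frac1{1+l^2/l_*^2}\le C\eta.$$

It remains to prove the left inequality for an arbitrary spectrum. Sort $s$, and put $g=\min\{\lceil l_*\rceil,\lfloor d/2\rfloor\}$. Form $\lfloor d/(2g)\rfloor\ge d/(4g)$ disjoint blocks of $2g$ consecutive entries. Their widths sum to at most one, so at least half of them have width at most $8g/d$.

In each such block, call $g$ indices *candidates* and the other $g$ *reserved*. There are at least $d/8\ge k/4$ candidates and at most $d/2$ reserved indices. So we can choose $S$ with at least $k/4$ candidates and no reserved index. Each chosen candidate has

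$$r_i\ge\frac g{n_0(1+64g^2/l_*^2)}+\nu\ge c\eta+\nu.\qquad\square$$

### E.2 Proof of Corollary 2

Consider least squares of $y$ on $r$ linearly independent linear features of $x$, with $N\ge r+2$ independent samples. By joint Gaussianity, the population residual is independent of the features. The inverse Wishart mean then shows that the excess risk equals

$$\text{approximation error}+\frac{\sigma^2r}{N-r-1},$$

where $\sigma^2$ is the total residual variance. It satisfies $\gamma k\le\sum_{i\in S}(1-s_i^2)\le\sigma^2\le k$.

(a) Given $x$, the variable $z$ is a nondegenerate Gaussian, so the fitted pretext matrix has rank $d$ almost surely. Apply the formula with $r=d$ and $N=n_2$.

(b) For the same reason, the fitted map from $\hat f(x)$ to $z$ has rank $k$ almost surely. The downstream fit therefore equals least squares on $\hat f(x)$. For $n_2\ge8k$, its excess risk is at most $\mathbb E\Delta_2(\hat f)+4k^2/n_2$. Apply Theorem 4 and Corollary 1. The exponential term is at most $C/n_2$ once $n_2\ge C(k+\log d)$.

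(c) Centering a predictor $\hat g$ does not increase its risk, and makes it a $k$-dimensional processor. Its excess risk is at least $\mathbb E\Delta_2(\hat g)$. Bessel's inequality gives $\operatorname{tr}M\le k$, so (2) yields

$$\Delta_1\le\sum_{i\in S}(1-M_{ii})\le\Delta_2/\gamma^2.$$

The excess risk is thus at least $c\,\mathbb E\Delta(\hat g)$. Apply Theorem 3(a) with $n_0=n_2$, and then Corollary 1. $\square$
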